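\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\NN}{\mathcal{N\!N}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\bN}{{\bm N}}
\newcommand{\bn}{{\bm n}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bk}{{\bm k}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}
\newcommand{\mycase}[2]{\par\medskip\noindent\textbf{Case #1:} #2\par\smallskip}

\title{Deep Network Approximation Characterized by\\ the Width of Every Layer}
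\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the approximation power of a fully connected ReLU network whose hidden widths $N_1,\dots,N_L$ are prescribed one by one. It is governed by
$\cC=\sum_{i=1}^L N_{i-1}N_i\log(N_{i-1}N_i\cdots N_L)$, where $N_0=1$.
We show by construction that, for every depth and all widths above a constant depending on $d$, the network approximates any continuous $f$ on $[0,1]^d$ in $L^p$, $p<\infty$, with error $\omega_f(\cC^{-1/d})$ up to a power of $\log\cC$. This is nearly tight on H\"older classes for each of these architectures. After $\cO(\log\cC)$ neurons are added at the two ends, the logarithmic factor disappears, the bound becomes uniform, and the rate $\cC^{-s/d}$ holds for every smoothness $s>0$. That rate is tight up to a constant if each width is either bounded or at least a fixed power of the depth. Equal widths give back the known rate $(N^2L^2\log N)^{-s/d}$. For unequal widths, narrow bottlenecks do not impair the weights around them, reversing the layers can change the exponent of the rate, and the decreasing order is nearly optimal.
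\end{abstract}

\section{Introduction}

A central task of neural network approximation is to predict the accuracy of a network from its architecture. Yarotsky \cite{Yar} showed that very deep ReLU feed-forward neural networks (FNNs) with $W$ parameters approximate a continuous function $f$ on $[0,1]^d$ with error $\cO(\omega_f(W^{-2/d}))$, where $\omega_f$ is the modulus of continuity. Shen, Yang, and Zhang \cite{SYZ} pointed out that $W$ alone does not determine the accuracy. They proved the rate $\cO(\omega_f((NL)^{-2/d}))$ for width $\cO(N)$ and depth $\cO(L)$, and later improved it to $\cO(\omega_f((N^2L^2\log N)^{-1/d}))$ \cite{SYZ22}. Smooth functions were treated in \cite{Lu,Siegel}, and Nagler \cite{Nagler} recently obtained $(N^2L^2\log N)^{-s/d}$ for every H\"older smoothness $s>0$.

In all of these results ``width'' means the maximum width, so they describe \textbf{rectangular} networks. The objection raised against $W$ applies to the pair $(N,L)$ as well. Networks in use taper, expand, and pass through bottlenecks, and the rectangles inside and around such a network can have very different rates. Limitations of a general architecture are known from the VC-dimension bound of Bartlett, Harvey, Liaw, and Mehrabian \cite{BHLM}, which weighs each parameter by the number of layers after it. What has been missing is a construction that reaches this limit within a \textbf{prescribed} architecture.

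We give such a construction. For a width vector $\bN=[N_1,\dots,N_L]$ with all $N_i\ge2$, let $\NN(\bN)$ be the set of functions implemented by ReLU FNNs with these hidden widths. Define the \emph{capacity}
\begin{equation}\label{eq:cap}
\cC(\bN):=\sum_{i=1}^{L}N_{i-1}N_i\,\log\big(N_{i-1}N_i\cdots N_L\big),\qquad N_0:=1 .
\end{equation}
Each weight is thus credited with $\log N_j$ bits for every layer $j$ that it touches or precedes. Our contributions are the following.
\begin{enumerate}
\item Upper bound for every architecture: Theorem \ref{thm:main} gives the rate $\omega_f(\cC^{-1/d})$, up to logarithms, without enlarging any layer or adding one.
\item Upper bound without logarithmic loss: Theorem \ref{thm:sharp} gives the rates $\omega_f(\cC^{-1/d})$ and $\cC^{-s/d}$ at the price of $\cO(\log\cC)$ extra neurons.
\item Lower bound: Theorem \ref{thm:low} and Corollary \ref{cor:tight} show that these rates are always nearly optimal, and optimal up to a constant for a large family of architectures.
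\item Section \ref{sec:practice} draws conclusions about bottlenecks, the order of the layers, and parallel computing.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every $d\ge1$ there are constants $\kappa$ and $C$ with the following property. Let $L\ge1$, let $\bN=[N_1,\dots,N_L]$ satisfy $N_i\ge\kappa$ for all $i$, and write $\cC=\cC(\bN)$. Given $f\in C([0,1]^d)$ and $p\in[1,\infty)$, there exists $\phi\in\NN(\bN)$ such that
\[
\|f-\phi\|_{L^p([0,1]^d)}\le C(\log \cC)^{C}\,\omega_f\big(\cC^{-1/d}\big).
\]
The same holds for $p=\infty$ if $\kappa$ layers of width $\kappa$ are appended to $\bN$.
\end{theorem}

Some lower bound on the widths is necessary, since networks of width $d$ are not universal \cite{HS}. Some logarithmic factor is necessary too. For $d=1$ and $\bN=[N,N]$, the network has only $\cO(N^2)$ linear pieces, whereas $\cC$ has order $N^2\log N$. The next theorem shows that this loss is caused by the two ends of the network. We write $[M]^H$ for $H$ layers of width $M$.

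\begin{theorem}\label{thm:sharp}
For every $d\ge1$ and $s>0$ there are constants $\kappa$ and $C$ with the following property. Let $L\ge2$, let $\bN=[N_1,\dots,N_L]$ satisfy $N_i\ge\kappa$ for all $i$, and write $\cC=\cC(\bN)$. Let $M,H\ge\kappa$ be integers with $H\log M\ge\kappa\log\cC$. Given $f\in C([0,1]^d)$, there exists $\phi\in\NN\big(\big[[M]^H,\bN,[M]^H\big]\big)$ such that
\[
\|f-\phi\|_{L^\infty([0,1]^d)}\le C\,\omega_f\big(\cC^{-1/d}\big).
\]
If $f$ is in the unit ball of the H\"older space $C^s([0,1]^d)$, the error can be made at most $C\,\cC^{-s/d}$.
\end{theorem}

The choice $M=\kappa$ adds $\cO(\log\cC)$ neurons, and the choice $M=\max_iN_i$ adds $\cO(1)$ layers when $L$ is fixed. For $\bN=[N]^L$ and $M=N$ we may take $H=\cO(L)$, which recovers the rates of \cite{SYZ,SYZ22,Nagler}. Unlike \cite{Nagler}, we do not bound the magnitude of the parameters.

Together with the lower bound, Theorem \ref{thm:main} gives a simple rule. For $\alpha\in(0,1]$ and $p<\infty$, the worst-case $L^p$ error of $\NN(\bN)$ on the unit ball of $C^\alpha([0,1]^d)$ is
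\begin{equation}\label{eq:rule}
\cC_0(\bN)^{-\alpha/d},\qquad\text{where}\quad \cC_0(\bN):=\sum_{i=1}^LN_{i-1}N_i\,(L-i+1),
\end{equation}
up to a power of $\log\cC$, uniformly over all depths and all widths $N_i\ge\kappa$.

The rectangular constructions meet two obstacles in a general architecture. First, a wide layer may sit between two narrow ones, so it has to finish its work alone and pass on only $\cO(1)$ numbers. Second, those constructions find the cube containing the input before they look anything up. If most weights lie in the first two layers, as in a tapering network, no layers are available for this. We then store the data on random hyperplanes and recover them by a back-projection, as in tomography.

The closest formula to \eqref{eq:cap} that we know of is due to Baldi and Vershynin \cite{BV}. It counts the Boolean functions computed by a threshold network with given widths, and in it a narrow layer discounts all later weights. For one hidden layer, the rate $N^{-\alpha/d}$ is known \cite{Pet,YZ}, and we claim nothing new in that case. The sources of the other ideas we use are given where they appear.

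Section \ref{sec:cont} derives Theorem \ref{thm:main} from Theorems \ref{thm:sharp} and \ref{thm:front}, and proves the lower bound. Theorems \ref{thm:sharp} and \ref{thm:front} are proved in Sections \ref{sec:sharp} and \ref{sec:front}. Section \ref{sec:practice} discusses the choice of widths, and Section \ref{sec:conclusion} lists what remains open.

\section{Approximation with an arbitrary width vector}\label{sec:cont}

\subsection{Notations}

\begin{itemize}
\item Logarithms are to base $2$, and $\sigma(t)=\max\{0,t\}$. The integer part $\lfloor\cdot\rfloor$ and the fractional part $\{\cdot\}$ act entrywise. The indicator of a statement $S$ is $1[S]$. Dyadic numbers have terminating binary expansions.

\item $\omega_f(t)=\sup\{|f(\bx)-f(\by)|:\|\bx-\by\|_2\le t\}$. It satisfies $\omega_f(\lambda t)\le\lceil\lambda\rceil\,\omega_f(t)$. We assume that $f$ is not constant. The space $C^s$ consists of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous of order $s-\lceil s\rceil+1$.

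\item Constants $c,C>0$ depend only on $d$ and $s$, and may change from line to line. We write $a\lesssim b$ for $a\le Cb$. We write $a\lessapprox b$ for $a\le C\ell^{C}b$, where $\ell$ is a logarithm fixed in each proof.

\item A layer \emph{provides} a quantity if that quantity is an affine function of its outputs. A layer can pass on a real number with two neurons, and a nonnegative number with one. It can apply a continuous piecewise linear function with $k$ breakpoints using $k+2$ neurons. Unused neurons are set to zero, and unused layers pass on their inputs.

\item A \emph{switch} is the pair of neurons $\sigma(\lambda u+a)-\sigma(\lambda u)$ with $\lambda$ large, where $u$ and $a$ are provided by the previous layer. It equals $a\cdot1[u>0]$ if $\lambda|u|\ge|a|$, and its absolute value never exceeds $|a|$.

\item For a finite union $Z$ of hyperplanes, the \emph{trifling region} $\Omega(Z,\delta)$ is the open $\delta$-neighborhood of $Z$. A width vector $\bn$ \emph{almost implements} $g$ if there is such a $Z$ for which, for every $\delta>0$, some $\phi_\delta\in\NN(\bn)$ equals $g$ on $[0,1]^d\setminus\Omega(Z,\delta)$.

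\item $W_i:=N_{i-1}N_i$ and $W:=\sum_{i=1}^LW_i$.
\end{itemize}

We will use the elementary estimates
\begin{equation}\label{eq:facts}
2L\le\sum_{j=1}^LN_j\le W\le\cC\le W^2,\qquad \cC_0\le\cC\le2\,\cC_0\log\cC,\qquad W\log\cC\le4\,\cC .
\end{equation}
Only the last needs comment. Since $\sum_i2^{-(L-i+1)}\le1$, Gibbs' inequality gives $\sum_iW_i\log(W/W_i)\le\cC_0$. Hence $W\log W\le\sum_iW_i\log W_i+\cC_0\le2\,\cC$. Note also that multiplying the widths by factors bounded above and below changes $\cC$ by a bounded factor, as long as they remain at least $2$.

\subsection{Proof of Theorem \ref{thm:main}}

Theorem \ref{thm:sharp} handles networks whose capacity lies away from the two ends. The ends are handled by the following theorem.

\begin{theorem}\label{thm:front}
For a suitable $\kappa=\kappa(d)$ and all $N_1,N_2\ge\kappa$ and $D\ge0$, the conclusions of Theorem \ref{thm:main} hold for $\bN=\big[N_1,N_2,[\kappa]^D\big]$ with $n=N_1N_2(D+1)$ in place of $\cC$. They also hold for $\bN=[N_1]$ with $n=N_1$ in place of $\cC$.
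\end{theorem}

Both theorems are first proved outside a trifling region. The next lemma removes it. It adapts the median technique of \cite{Lu}, refined in \cite{Siegel,Nagler}, to arbitrary hyperplanes.

\begin{lemma}\label{lem:median}
Let $f\in C([0,1]^d)$ and $\varepsilon>0$. Assume that $\bn$ almost implements $g$, and that $|f-g|\le\varepsilon$ off finitely many hyperplanes.
\begin{enumerate}
\item[(i)] A network with width vector $(2d+1)\bn$, followed by $C$ layers of width $C$, approximates $f$ uniformly within $2\varepsilon$.
\item[(ii)] If the functions $\phi_\delta$ are bounded on $[0,1]^d$ uniformly in $\delta$, then for each $p<\infty$ one of them satisfies $\|f-\phi_\delta\|_{L^p}\le2\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ contain all the exceptional hyperplanes. Part (ii) holds because the measure of $\Omega(Z,\delta)\cap[0,1]^d$ tends to $0$.

For (i), choose $\rho\in(0,1)$ with $\omega_f(\rho\sqrt d)\le\varepsilon$. Put $T_\nu\bx=(1-\rho)\bx+\bm v_\nu$ for $\nu=1,\dots,2d+1$, where $\bm v_\nu\in(0,\rho)^d$. Suppose that, for $d+1$ values of $\nu$, the point $T_\nu\bx$ lies on a hyperplane $\{\bw_\nu\cdot\by=t_\nu\}$ of $Z$. The normals satisfy a nontrivial relation $\sum\lambda_\nu\bw_\nu=0$, so $\sum\lambda_\nu(t_\nu-\bw_\nu\cdot\bm v_\nu)=0$. This is one of finitely many nontrivial affine equations in $(\bm v_\nu)_\nu$, and we choose $(\bm v_\nu)_\nu$ to violate all of them.

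By compactness, if $\delta$ is small, then for every $\bx\in[0,1]^d$ at most $d$ of the points $T_\nu\bx$ lie in $\Omega(Z,\delta)$. So at least $d+1$ of the numbers $\phi_\delta(T_\nu\bx)$ are within $2\varepsilon$ of $f(\bx)$, and so is their median. The median is a fixed composition of minima and maxima, hence a network of size depending only on $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $L=1$ is in Theorem \ref{thm:front}, so let $L\ge2$. Set $\ell=\log\cC$ and $H=\lceil\kappa_1\ell\rceil$, where $\kappa_1$ is the constant of Theorem \ref{thm:sharp} for $s=1$. We take $\kappa$ at least as large as $\kappa_1$ and the constant of Theorem \ref{thm:front}. Call the index $i$ \emph{interior} if $H+2\le i\le L-2H$.

Suppose first that the interior terms make up at least half of $\cC_0(\bN)$. Let $\bN'=[N_{H+1},\dots,N_{L-H}]$. For interior $i$ we have $L-i+1\le2(L-H-i+1)$, so $\cC_0(\bN')\ge\cC_0(\bN)/4$. By \eqref{eq:facts}, $\cC\lessapprox\cC(\bN')\le\cC$. Theorem \ref{thm:sharp}, applied to $\bN'$ with $M=\kappa_1$, gives a network in $\NN(\bN)$ with uniform error $C\omega_f(\cC(\bN')^{-1/d})\lessapprox\omega_f(\cC^{-1/d})$.

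Otherwise, one of the at most $3H+1$ remaining terms satisfies $n:=W_i(L-i+1)\gtrapprox\cC$. We may assume $i\ge2$, since the first term of $\cC_0$ is at most the second. Let the layers before layer $i-1$ pass on $\bx$, and apply Theorem \ref{thm:front} with widths $N_{i-1},N_i$ and $D=L-i$. Since $n\le\cC\lessapprox n$, the error is again $\lessapprox\omega_f(\cC^{-1/d})$.
\end{proof}

\subsection{Optimality of Theorems \ref{thm:main} and \ref{thm:sharp}}

Define
\[
\cC^+(\bN):=\cC(\bN)+\sum_{1\le i\le j\le L}W_i\min\{N_j,\log(2L)\}.
\]
Then $\cC\le\cC^+\le\cC\log(4L)$, so the next theorem completes the proof of \eqref{eq:rule}. Up to a logarithmic factor it follows from \cite{BHLM,Siegel}. We need the finer form for Corollary \ref{cor:tight}.

\begin{theorem}\label{thm:low}
Given $s>0$ and any $\bN$ with all $N_i\ge2$, there exists $f$ in the unit ball of $C^s([0,1]^d)$ such that
\[
\inf_{\phi\in\NN(\bN)}\|f-\phi\|_{L^1([0,1]^d)}\ge c\,\cC^+(\bN)^{-s/d}.
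\]
\end{theorem}

\begin{proof}
Step 1 combines the counting arguments of \cite{BHLM} and \cite{GJ}. Step 2 is the translation argument of \cite{Siegel}.

\mystep{1}{Count the sign vectors of $\NN(\bN)$ on $m$ points.}
Regard the output as layer $L+1$, with $N_{L+1}=1$. Let $P_j$ be the number of parameters feeding layers $1,\dots,j$, and assume $m\ge P_{L+1}$. Set $\lambda=\log(2L)$. Cut the hidden layers into consecutive groups, closing a group as soon as it has at least $\lambda$ neurons. Call such a group \emph{complete}. Any leftover layers form one more group, and the output forms the last one.

Consider a group ending at layer $j$, and fix the signs of all earlier pre-activations at the $m$ points. The group has fewer than $\lambda$ neurons outside layer $j$, so these have at most $2L$ on/off patterns. For a given point and pattern, each pre-activation in the group is a polynomial of degree at most $L+1$ in $P_j$ variables. The signs of these at most $2Lm(N_j+\lambda)$ polynomials determine all signs in the group.

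By Warren's theorem \cite{Warren}, in the form given in \cite{GJ}, $k\ge P$ polynomials of degree at most $\Delta$ in $P$ variables take at most $(8e\Delta k/P)^P$ sign vectors in $\{-,0,+\}^k$. So the number $S$ of sign vectors of the output satisfies
\[
\log S\le\sum_{j\in\mathcal J}P_j\big(\log(m/P_j)+C\lambda+\log N_j\big),
\]
where $\mathcal J$ is the set of last layers of the groups.

Put $\Sigma=\sum_{j\in\mathcal J}P_j$. If the group ending at $j$ is followed by a complete group $G$, then $\lambda P_j\le\sum_{k\in G}P_k\min\{N_k,\lambda\}$. At most three groups are not followed by a complete group, and for them $\lambda P_j\lesssim\lambda W\lesssim\cC$ by \eqref{eq:facts}. Thus $\lambda\Sigma\lesssim\cC^+$. Also $\sum_jP_j\log N_j\lesssim\cC$. Finally, by concavity,
\[
\sum_{j\in\mathcal J}P_j\log(m/P_j)\le\Sigma\log\big((L+1)m/\Sigma\big)\le\lambda\Sigma+m/4+C\Sigma .
\]
We conclude that $\log S\le m/4+C_1\cC^+$ for a constant $C_1$.

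\mystep{2}{Show that good approximation produces too many sign vectors.}
Let $K$ be the least integer such that $m:=K^d>\max\{4C_1\cC^+,P_{L+1}\}$. Then $m\lesssim\cC^+$. Fix a smooth $\zeta$ supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For signs $\xi_{\bm\beta}$ indexed by $\bm\beta\in\{0,\dots,K-1\}^d$, the function
$f_\xi(\bx)=c_1K^{-s}\sum_{\bm\beta}\xi_{\bm\beta}\,\zeta(K\bx-\bm\beta)$
lies in the unit ball of $C^s$ if $c_1$ is small.

Suppose that every $f_\xi$ is within $2^{-d}c_1K^{-s}/10$ in $L^1$ of some $\phi\in\NN(\bN)$. Averaging over $\bm t\in[\frac14,\frac34]^d$ gives a $\bm t$ for which $\phi((\bm\beta+\bm t)/K)$ has the sign $\xi_{\bm\beta}$ for all but $m/10$ indices. Since $\phi(\cdot+\bm t/K)\in\NN(\bN)$, every $\xi$ is within Hamming distance $m/10$ of a sign vector of $\NN(\bN)$ on the points $\bm\beta/K$. Each such vector serves at most $\sum_{k\le m/10}\binom mk\le2^{m/2}$ choices of $\xi$. Hence $\log S\ge m/2$, which contradicts Step 1.
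\end{proof}

\begin{corollary}\label{cor:tight}
In Theorem \ref{thm:sharp}, take $M=\kappa$ and $H=\lceil\kappa\log\cC\rceil$. Assume that, for some $a\ge1$, each $N_j$ is at most $a$ or at least $L^{1/a}$. Then for every $p\in[1,\infty]$ the worst-case $L^p$ error of the enlarged network on the unit ball of $C^s([0,1]^d)$ is of exact order $\cC^{-s/d}$, with constants depending only on $d$, $s$, and $a$.
\end{corollary}

\begin{proof}
It suffices to show that $\cC^+$ of the enlarged vector is $\lesssim\cC$. The terms involving an added layer contribute $\cO(\cC+HW)$, which is $\cO(\cC)$ by \eqref{eq:facts}. The other terms contribute $\cO(\cC+X)$, where $X=\sum_{i\le j}W_i\min\{N_j,\log(2L+4H)\}$. If $L^2\ge H$, the minimum is $\cO(\log N_j)$ by the assumption, so $X\lesssim\cC$. If $L^2<H$, then $X\le WL\log(6H)\lesssim WH\lesssim\cC$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

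\subsection{Key ideas of proving Theorem \ref{thm:sharp}}

We divide $[0,1]^d$ into about $\cC/\log\cC$ blocks and describe $f$ on each block by a record of $\cO(\log\cC)$ bits. The layers added in front find the block of the input, and the layers added at the back decode one record. The prescribed layers act as a memory of about $\cC$ bits.

In this memory, two adjacent layers store about $N_{i-1}N_i$ real numbers, each a concatenation of records. Every later layer $j$ can discard about $\log N_j$ leading digits, until the wanted record comes first. It does this by itself, so the widths of its neighbors do not matter.

\begin{proposition}\label{prop:memory}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $L\ge2$, let $\bn=[n_1,\dots,n_L]$ satisfy $n_j\ge100$, and let $B\ge\max_j\log n_j$ be an integer. Given $R\le\max\{1,c_0\,\cC(\bn)/B\}$ binary strings of length $B$, there is a univariate $\psi\in\NN(\bn)$ such that, for $J=0,\dots,R-1$, the number $\psi(J)$ lies in $[0,1)$ and its first $B$ binary digits form string number $J$.
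\end{proposition}

The added layers use a standard form of bit extraction \cite{BMM,BHLM,SYZ22}.

\begin{lemma}\label{lem:scan}
Let $\bm a_1,\dots,\bm a_B\in\R^\nu$, let $I_1,\dots,I_B$ be intervals of integers, and let $\delta>0$. If $M$ exceeds a constant depending on $\nu$, then a network of width $M$ and depth $\cO(1+B/\log M)$ maps $(z,u)$ to
\[
\sum_{t=1}^B\theta_t(z)\,1[u\in I_t]\,\bm a_t
\]
for all $u\in\Z$ and all $z\in[0,1)$ outside the intervals $(k2^{-B}-\delta,\,k2^{-B})$, $k\in\Z$. Here $\theta_t(z)$ is the $t$-th binary digit of $z$.
\end{lemma}

\begin{proof}
Treat $b=\lfloor\frac12\log M\rfloor$ digits per round, or fewer in the last round. The first layer of a round computes the $2^b$ steps $1[z\ge k2^{-b}]$, by ramps of length $\delta$, and the $b$ indicators $1[u\in I_t]$. It therefore provides the $b$ digits and the remainder $\{2^bz\}$, which replaces $z$. The second layer forms the products $\sigma(\theta_t+1[u\in I_t]-1)$, which update a running sum. The width needed is $2^{b+1}+4b+\cO(\nu)\le M$.
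\end{proof}

For small $\delta$, the admissible $z$ include any given finite subset of $[0,1)$.

\subsection{Proof of Theorem \ref{thm:sharp}}

Set $\ell=\log\cC$. For the first assertion, subtract $f(\bm0)$ from $f$, and put $r=1$ and $e_j=\omega_f(\sqrt d\,2^{-j})$. For the second, put $r=\lceil s\rceil$ and $e_j=C2^{-js}$. In both cases,
\[
\|f\|_\infty\le e_0,\qquad e_{j+1}\le e_j\le2^re_{j+1},
\]
and on each dyadic cube $Q$ of side $2^{-j}$ there is a polynomial $P_Q^*$ of degree less than $r$ with $|f-P_Q^*|\le e_j$.

\mystep{1}{Encode $f$.}
Choose $k_1$ with $\ell\le2^{k_1d}\le2^d\ell$. Let $k_0\le\ell$ be fixed in Step 2, and put $k=k_0+k_1$. Dyadic cubes of side $2^{-k_0}$ are called \emph{blocks}, and those of side $2^{-k}$ are called \emph{cells}. We use a multiscale code, as in \cite{Siegel}.

For a dyadic cube $Q$ of side $2^{-j}$, $k_0\le j\le k$, with lowest vertex $\bx_Q$ and parent $Q^-$, define recursively
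\[
P_Q(\bx)=P_{Q^-}(\bx)+e_j\sum_{|\bm\gamma|<r}m_{Q,\bm\gamma}\,\big(2^j(\bx-\bx_Q)\big)^{\bm\gamma}.
\]
Here $P_{Q^-}:=0$ if $Q$ is a block. The integers $m_{Q,\bm\gamma}$ are the rounded coefficients of $(P_Q^*-P_{Q^-})/e_j$ in this basis. Then $|f-P_Q|\le Ce_j$ on $Q$, whatever $P_{Q^-}$ is. By the equivalence of norms on polynomials, $|m_{Q,\bm\gamma}|\le C$ for $j>k_0$, and $|m_{Q,\bm\gamma}|\le C2^{rk_0}$ for $j=k_0$.

Write each integer as a difference of two nonnegative binary numbers. List these, in a format common to all blocks, for all the cubes inside a block. This gives the \emph{record} of the block, with $\cO(k_0+2^{k_1d})$ bits. Pad it to length $B=\lceil C_2\ell\rceil$, where the constant $C_2\ge1$ does not depend on $k_0$.

Let $\by=\{2^{k_0}\bx\}$. Number the cells in a block by the integer $u$ obtained by interleaving the first $k_1$ binary digits of $y_1,\dots,y_d$. Each dyadic subcube of the block then corresponds to an interval of values of $u$. So, if $Q$ is the cell of $\bx$ and $\theta_1\cdots\theta_B$ is the record of its block,
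\begin{equation}\label{eq:decode}
P_Q(\bx)=\sum_{t=1}^B\theta_t\,1[u\in I_t]\,\pi_t(\by),
\end{equation}
where the intervals $I_t$ and the polynomials $\pi_t$ are the same for all blocks. Since $|P_Q|\le Ce_0$ on $Q$, the coefficients of $P_Q$ as a polynomial in $\by$ are at most $Ce_02^{rk}$ in absolute value.

\mystep{2}{Store the records.}
Let $n_j=\lfloor N_j/(2d+1)\rfloor-d-1$. For large $\kappa$ we have $n_j\ge100$ and $\cC\lesssim\cC(\bn)\le\cC$. Let $k_0\ge0$ be the largest integer with $2^{k_0d}\le\max\{1,c_0\,\cC(\bn)/B\}$. Then $k_0\le\ell$, $k\lesssim\ell$, and $2^{kd}\gtrsim\cC$.

Number the blocks by the integer $J$ formed from the first $k_0$ digits of $x_1,\dots,x_d$. Proposition \ref{prop:memory} gives $\psi\in\NN(\bn)$ such that $\psi(J)$ begins with the record of block $J$.

\mystep{3}{Assemble the network.}
The quantities $J$, $u$, and $\by$ are affine in $\bx$ and the first $k$ digits of its coordinates. Lemma \ref{lem:scan} computes them outside a trifling region. The next $L$ layers compute $\psi(J)$, and use $d+1$ further neurons to pass on $u$ and $\by$. By \eqref{eq:decode} and Lemma \ref{lem:scan}, the following layers turn $(\psi(J),u)$ into the coefficients of $P_Q$ in the variable $\by$.

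For $r=1$ the only coefficient is the output. For $r>1$ we use \cite[Proposition 4.1]{Lu}: for all $N,L'\ge1$, a monomial of bounded degree on $[0,1]^{d+1}$ is approximated within $CN^{-L'}$ by a network of width $CN$ and depth $CL'$. Apply this to each product of a coefficient, rescaled to $[0,1]$, with its monomial in $\by$. Accuracy $c2^{-2rk}$ for these products yields $P_Q(\bx)$ within $e_02^{-rk}\le e_k$.

The parts before and after the memory fit into width $M/(2d+1)$ and depth $\cO(1+\ell/\log M)$. The hypotheses give $H\ge\frac\kappa2(1+\ell/\log M)$. So for large $\kappa$ both parts fit into $H$ layers, together with the extra layers of Lemma \ref{lem:median}(i). That lemma gives uniform error $Ce_k$. Since $2^{-k}\lesssim\cC^{-1/d}$, both assertions follow. \qed

\subsection{Proof of Proposition \ref{prop:memory}}

We use the following interpolation lemma.

\begin{lemma}[Lemma 2.2 of \cite{SYZ19}; see also \cite{SYZ}]\label{lem:table}
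Given $x_0<\dots<x_{m(n+1)}$ and nonnegative values at these points, some univariate $\phi\in\NN([2m,2n+1])$ takes these values and is affine on $[x_{i-1},x_i]$ whenever $i$ is not a multiple of $n+1$.
\end{lemma}

Take $m=a$ and $n=2a'-1$, use only odd $i$, and add a constant to the values. It follows that $\NN([2a,4a'])$ can reproduce arbitrary affine functions on $aa'$ disjoint compact intervals.

\begin{proof}[Proof of Proposition \ref{prop:memory}]
Put
\[
a_j=\lfloor n_j/24\rfloor,\qquad b_j=\lfloor\tfrac12\log n_j\rfloor,\qquad\beta_j=b_1+\dots+b_j,\qquad t_i=\sum_{j=i+2}^Lb_j,
\]
with $\beta_0=0$ and $b_{L+1}=0$.

\mystep{1}{Distribute the strings.}
For $2\le i\le L$, the pair of layers $(i-1,i)$ receives up to $a_{i-1}a_i-2$ runs of consecutive indices $J$. Each run has at most $1+\lfloor t_i/B\rfloor$ indices, and the indices are handed out in increasing order. We have
\[
1+\lfloor t_i/B\rfloor\ge\frac{B+t_i}{2B}\qquad\text{and}\qquad\log(n_{i-1}\cdots n_L)\le3B+4t_i .
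\]
Also, the first term of $\cC(\bn)$ is at most the second. So there is room for all $R$ indices if $c_0$ is small.

Define two functions of $J$ for the pair $(i-1,i)$. On its run that starts at $J_0$, let $\mathrm{word}_i(J)$ be the number in $[0,1)$ whose binary expansion is the concatenation of the strings of the run, and let
\[
\mathrm{stop}_i(J)=\beta_{i+1}+B(J-J_0).
\]
Both functions are zero at the indices given to other pairs, which takes two more intervals. By Lemma \ref{lem:table}, each is computed from $J$ by $2a_{i-1}$ neurons in layer $i-1$ and $4a_i$ neurons in layer $i$.

\mystep{2}{Shift by a variable number of digits in one layer.}
Let $T$ be the greatest length of a word. We need a continuous piecewise linear function $S_j$ with
\[
S_j(z+2\tau)=\{2^\tau z\}\qquad\text{for }\tau\in\{0,\dots,b_j\}\text{ and }z\in2^{-T}\Z\cap[0,1).
\]
These values lie on fewer than $2^{b_j+1}$ affine pieces over disjoint compact intervals. Joining the pieces gives $S_j$ with at most $2^{b_j+2}\le4\sqrt{n_j}$ breakpoints.

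\mystep{3}{Run the layers.}
Starting from $z_0=p_0=p_{-1}=0$, define for $j=1,\dots,L$
\begin{align*}
\tau_j&=\sigma(p_{j-2}-\beta_{j-1})-\sigma(p_{j-2}-\beta_j),\\
z_j&=S_j(z_{j-1}+2\tau_j)+\mathrm{word}_j(J),\\
p_j&=p_{j-1}+\mathrm{stop}_j(J),
\end{align*}
where $\mathrm{word}_1=\mathrm{stop}_1=0$. Layer $j$ provides $J$, $z_j$, $p_j$, and $\tau_{j+1}$. It spends at most $12a_j\le n_j/2$ neurons on the functions of Step 1, at most $4\sqrt{n_j}+2$ on $S_j$, and four on $J$, $p_{j-1}$, and $\tau_{j+1}$. The total is at most $n_j$, because $n_j\ge100$.

Let $J=J_0+h$ belong to a run of the pair $(i-1,i)$. Then $z_j=p_j=0$ for $j<i$, and $\tau_j=0$ for $j\le i+1$. Moreover, $z_i=\mathrm{word}_i(J)$ and $p_j=\beta_{i+1}+Bh$ for $j\ge i$. Since $Bh\le t_i$, the shifts $\tau_j$ with $j\ge i+2$ add up to exactly $Bh$. Hence $\psi(J):=z_L=\{2^{Bh}\,\mathrm{word}_i(J)\}$, which begins with string number $J$.
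\end{proof}

\section{Proof of Theorem \ref{thm:front}}\label{sec:front}

Throughout this section $\ell=\log n$, and statements about points of $[0,1]^d$ are meant to hold off finitely many hyperplanes.

\subsection{Key ideas of proving Theorem \ref{thm:front}}

A neuron of the first layer sees only a linear function of $\bx$, so its weights cannot be attached to one small cube. We spread each stored bit over many hyperplanes instead. Reading the bit back gives a noisy number with the correct sign, provided that the stored signs are unstructured. We arrange this by writing the data as a product of two such sign patterns.

The hyperplanes do not depend on the data, and the numbers read back have a common denominator. Many tables can therefore share the same neurons, by occupying different binary positions of the weights. This device is known as Kronecker substitution; a related packing of activations appears in \cite{VYS}.

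\begin{proposition}\label{prop:signs}
Let $K_1,K_2\le n$ be powers of two. There exist a power of two $q\lessapprox1$, a positive integer $\Delta\le n^C$, and, for $\nu=1,2$, indicators of half-spaces $\chi^{(\nu)}_1,\dots,\chi^{(\nu)}_{m_\nu}$, where $m_\nu\lessapprox K_\nu^d$ and $m_\nu=1$ if $K_\nu=1$, such that the following holds. Call
\[
\big(\lfloor q\{K_1\bx\}\rfloor,\ \lfloor q\{K_1K_2\bx\}\rfloor\big)
\]
the color of $\bx$. Fix a color, and a function $\xi$ with values $\pm1$ that is constant on dyadic cubes of side $1/(K_1K_2)$. Then there are $G'$ and $G''$ in the span of the products $\chi_i^{(1)}(\bx)\,\chi_j^{(2)}(\{K_1\bx\})$ such that
\begin{enumerate}
\item[(i)] $\Delta G'$ and $\Delta G''$ take integer values of absolute value at most $n^C$;
\item[(ii)] at every $\bx$ of that color, $G'(\bx)$ and $G''(\bx)$ are within $\frac14$ of two signs whose product is $\xi(\bx)$.
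\end{enumerate}
\end{proposition}

If no layer is left to round the noisy numbers, we approximate directly by ridge functions. It is essential below that the directions do not depend on the target.

\begin{proposition}\label{prop:ridge}
Let $K_1,\dots,K_d\le n$ be positive integers. There are $m\lessapprox K_1\cdots K_d$ nonzero vectors $\bw_j\in\R^d$, not necessarily distinct, with the following property. If $g\in C([0,1]^d)$ satisfies
\begin{equation}\label{eq:aniso}
|g(\by)-g(\by')|\le1+\sum_{i=1}^dK_i|y_i-y_i'|,
\end{equation}
then there are numbers $a_j$ and $t_j$ with $\big|g(\by)-a_0-\sum_{j=1}^ma_j1[\bw_j\cdot\by>t_j]\big|\lessapprox1$ on $[0,1]^d$.
\end{proposition}

\subsection{Proof of Theorem \ref{thm:front}}

By Lemma \ref{lem:median}, it suffices to almost implement a function whose distance from $f$ is $\lessapprox\omega_f(n^{-1/d})$, using a fraction $1/(2d+1)$ of each layer. We must also either leave $C$ layers unused or keep the output bounded independently of $\delta$. Below, $C_3$ is a large constant, and $\kappa$ is large compared with $C_3$.

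In Cases 1 and 2 we quantize $f$ on the dyadic cubes $Q$ of side $1/K$, for some $K\le n$. With $h=\omega_f(\sqrt d/K)$, let
\[
\tilde f=\min f+h\big\lfloor(f(\bx_Q)-\min f)/h\big\rfloor\quad\text{on }Q .
\]
Then $|f-\tilde f|\le2h$. The integer in this formula is at most $K$, so it has $\cO(\ell)$ binary digits, which we call the digits of $\tilde f$.

Write the bound of Proposition \ref{prop:signs} as $m_\nu\le\Lambda_0K_\nu^d$, where $1\le\Lambda_0\lessapprox1$. Let $K(N)$ be the largest power of two with $\Lambda_0K(N)^d\le N/C_3$, or $1$ if there is none. For $K_\nu=K(N_\nu)$ we have $K_\nu^d\gtrapprox N_\nu$, and both $m_\nu$ and $K_\nu^d$ are at most $N_\nu/C_3$.

\mycase{1}{$D\ge\Lambda_1$, where $\Lambda_1\lessapprox1$ is specified below.}
Let $K_\nu=K(N_\nu)$ for $\nu=1,2$, and let $K=K_1K_2K_3$, where $K_3$ is a power of two with $K_3^d\le D$. Give $\bx$ an integer label $u(\bx)$ that encodes its color and the position $\lfloor K_3\{K_1K_2\bx\}\rfloor$. There are $\lessapprox K_3^d$ labels, and we may take $u(\bx)$ to be a linear function of the first $\cO(\ell)$ digits of the coordinates of $\bx$.

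On the points with a given label, each digit of $\tilde f$ depends only on the cube of side $1/(K_1K_2)$. Apply Proposition \ref{prop:signs} for every label and every digit, with $\xi=1$ exactly where the digit is $1$. List the resulting functions as $G_1,\dots,G_I$, where $I\lessapprox K_3^d$. Choose $b=\cO(\ell)$ such that $|\Delta G_\iota|<2^{b-1}$ for all $\iota$, and set
\[
z(\bx)=\sum_{\iota=1}^I2^{-b\iota}\big(\Delta G_\iota(\bx)+2^{b-1}\big)\in[0,1).
\]
Binary digit number $b(\iota-1)+1$ of $z(\bx)$ is $1[G_\iota(\bx)\ge0]$.

Up to a constant, $z(\bx)=\sum_{j=1}^{m_2}A_j(\bx)\,\chi_j^{(2)}(\{K_1\bx\})$, where each $A_j$ is a linear combination of the $\chi_i^{(1)}$. The first layer passes on $\bx$ and provides $\{K_1\bx\}$ and all the $A_j$, using $m_1+dK_1$ switches. The second layer passes on $\bx$ and provides $z$, using $m_2$ switches.

The narrow layers compute $u(\bx)$ by Lemma \ref{lem:scan}. For each digit of $\tilde f$, two more applications of that lemma pick out the digits $\theta'$ and $\theta''$ of $z$ that belong to it and to the label $u(\bx)$. By Proposition \ref{prop:signs}(ii), the digit of $\tilde f$ equals $1-|\theta'-\theta''|$. A running sum of the digits gives $\tilde f$.

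This takes constant width. The depth, including the layers needed for Lemma \ref{lem:median}(i), is $\cO(\ell bI)\le\Lambda_1K_3^d$ for some $1\le\Lambda_1\lessapprox1$ that does not depend on $K_3$. Let $K_3$ be the largest power of two with $\Lambda_1K_3^d\le D$. Then $K^d\gtrapprox n$, as required.

\medskip
In the remaining cases $D<\Lambda_1$, so $n_0:=N_1N_2\gtrapprox n$. We use only the first two layers.

\mycase{2}{$N_1\ge n_0^{1/d}$ and $N_2\ge C_3\ell q^d$.}
Here $q$ comes from Proposition \ref{prop:signs} with $K_1=K(N_1)$ and $K_2=1$. Let $K_3$ be the largest power of two with $K_3^d\le N_2/(C_3\ell)$, and let $K=K_1K_3$. Then $K_3\ge q$, $K^d\gtrapprox n$, and
\[
K\le(n_0/C_3)^{1/d}\le N_1/C_3^{1/d}.
\]
Let $u(\bx)\in\{0,\dots,K_3^d-1\}$ be the integer whose base-$K_3$ digits are the entries of $\lfloor K_3\{K_1\bx\}\rfloor$. It determines the color of $\bx$. With $m_1+dK$ switches, the first layer provides $u(\bx)$ and every function in the span of the $\chi^{(1)}_i$.

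Fix a label $u$ and a digit of $\tilde f$. Take $G'$ and $G''$ as in Case 1, and put $S=G'+G''$. Where $u(\bx)=u$, we have $|S|\ge\frac32$ if the digit is $1$, and $|S|\le\frac12$ if it is $0$. So the digit is $1[S>1]+1[-S>1]$ there. For $\Gamma>\sup|S|+2$,
\[
1[u(\bx)=u]\;1[\pm S>1]=1\big[\pm S-1+\Gamma(u(\bx)-u)>0\big]-1\big[u(\bx)-u-\tfrac12>0\big].
\]
Both arguments on the right have absolute value at least $\frac12$. Summing over labels and digits, we obtain $\tilde f$ from $\cO(\ell K_3^d)=\cO(N_2/C_3)$ switches in the second layer. Their heights are constants, so the output is bounded independently of $\delta$.

\mycase{3}{$N_1<n_0^{1/d}$.}
Put $K_1'=n_0^{1/d}/N_1$, and $K_i'=n_0^{1/d}$ for $2\le i\le d$. These numbers are at least $1$, and their product is $N_2$. Let $K_i=\lceil K_i'/\Lambda_2\rceil$, where $\Lambda_2\ge1$. If some $K_i>1$, then $K_1\cdots K_d\le2^dN_2/\Lambda_2$. So a suitable $\Lambda_2\lessapprox1$ ensures $m\le N_2/C_3$ in Proposition \ref{prop:ridge}. If all $K_i=1$, that proposition holds with $m=0$.

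Cut the cube into $A=\lfloor N_1/C_3\rfloor$ equal slabs in the direction $x_1$, and let $\by=(\{Ax_1\},x_2,\dots,x_d)$. Set
\[
\rho=\max\{1/(AK_1),1/K_2,\dots,1/K_d\}\lessapprox n^{-1/d}.
\]
On each slab, $f/\omega_f(\rho)$ satisfies \eqref{eq:aniso} as a function of $\by$. Proposition \ref{prop:ridge} gives numbers $a_j$ and $t_j$ for each slab, with the same $\bw_j$ for all slabs.

With $A$ switches and a copy of $\bx$, the first layer provides $\by$ and the numbers $a_j$ and $t_j$ of the current slab. The second layer passes on $a_0$ and computes the terms $a_j1[\bw_j\cdot\by>t_j]$ with $m$ switches. After multiplication by $\omega_f(\rho)$, the error is $\lessapprox\omega_f(n^{-1/d})$. The output is bounded independently of $\delta$, because the heights $a_j$ are.

\mycase{4}{$N_2<C_3\ell q^d$, or there is only one hidden layer.}
Now $N_1\gtrapprox n$. Argue as in Case 3 with a single slab and all $K_i'=N_1^{1/d}$. The numbers $a_j$ and $t_j$ are then constants, and the $m\le N_1/C_3$ switches are placed in the first layer. \qed

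\subsection{Proof of Proposition \ref{prop:signs}}

We begin with a symmetrization bound, of the kind used for shallow networks in \cite{Mak}.

\begin{lemma}\label{lem:sample}
Let $\mathcal I$ be a finite set, and let $Y_1,\dots,Y_m$ be independent random maps from $[0,1]^d\times\mathcal I$ to a Euclidean space, with $\E Y_j$ continuous. Assume that each realization of $Y_j$ depends on $\bx$ only through membership in $J$ half-spaces, and that any two realizations differ by at most $\delta_j$ everywhere. Then some realization satisfies
\[
\Big\|\sum_j(Y_j-\E Y_j)(\bx,\iota)\Big\|_2\le C\Big(\log(2mJ|\mathcal I|)\sum_j\delta_j^2\Big)^{1/2}\qquad\text{for all }\bx\text{ and }\iota .
\]
\end{lemma}

\begin{proof}
By continuity it suffices to consider rational $\bx$. Let $Y_j'$ be independent copies of the $Y_j$, and let $\epsilon_j$ be independent random signs. By Jensen's inequality and symmetry, the expected supremum of the left side is at most $\E\sup\|\sum_j\epsilon_j(Y_j-Y_j')\|_2$.

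Condition on all $Y_j$ and $Y_j'$. Since $k$ half-spaces in $\R^d$ have at most $(2k+1)^d$ membership patterns, the supremum is a maximum of at most $T=|\mathcal I|(4mJ+1)^d$ norms of Rademacher sums. By the Khintchine--Kahane inequality, each has $L^t$ norm at most $(t\sum_j\delta_j^2)^{1/2}$ for $t\ge2$. The expected maximum is at most $T^{1/t}$ times this. Take $t=\log T$.
\end{proof}

The next lemma says that a single layer can nearly compute the indicator vector of a grid. Its estimator combines the hash $\lfloor\bw\cdot\by+\tau\rfloor$ of \cite{Datar}, the averaging of a count sketch \cite{CCF}, and a filter with vanishing moments as in filtered back-projection. Let $V=\{0,\dots,K-1\}^d$, and let $(\bm e_v)_{v\in V}$ be the standard basis of $\R^V$.

\begin{lemma}\label{lem:onehot}
For every $\varepsilon\in(0,1)$ there is a power of two $q\le C\varepsilon^{-2}$ such that the following holds for every integer $K\ge1$. There are at most $C\varepsilon^{-3}K^d\log(2K/\varepsilon)$ half-spaces and, for each $\bm\gamma\in\{0,\dots,q-1\}^d$, a map $\Theta_{\bm\gamma}:[0,1]^d\to[-1,1]^V$ whose coordinates are linear combinations of their indicators, such that
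\[
\big\|\Theta_{\bm\gamma}(\bx)-\bm e_{\lfloor K\bx\rfloor}\big\|_2\le\varepsilon\qquad\text{whenever }\lfloor q\{K\bx\}\rfloor=\bm\gamma .
\]
The values of all the coordinates have a common denominator of size at most $(2K/\varepsilon)^C$.
\end{lemma}

\begin{proof}
Let $A=C_4/\varepsilon$ with $C_4$ large, and let $q$ be the least power of two with $q\ge A^2$. Put $\by=AK\bx$ and $\by_v=A(v+\bm\gamma/q)$. If $\lfloor K\bx\rfloor=v$ and $\lfloor q\{K\bx\}\rfloor=\bm\gamma$, then
\begin{equation}\label{eq:sep}
\|\by-\by_v\|_2\le\sqrt d/A,\qquad\|\by-\by_{v'}\|_2\ge\tfrac A2\|v-v'\|_2\quad\text{for }v'\ne v .
\end{equation}

Define $\psi(j)=(-1)^j\binom{2d}{d+j}/\binom{2d}{d}$ for $|j|\le d$, and $\psi(j)=0$ for the other integers. Draw $\bw$ from a fixed smooth radial density supported in $1\le\|\bw\|_2\le2$. Independently, draw $\tau$ uniformly from $[0,1)$. Set
\[
Y(\bx,\bm\gamma)_v=\psi\big(\lfloor\bw\cdot\by+\tau\rfloor-\lfloor\bw\cdot\by_v+\tau\rfloor\big),\qquad v\in V .
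\]

\mystep{1}{Compute the mean.}
For real $a$ and $a'$, the integer $\lfloor a+\tau\rfloor-\lfloor a'+\tau\rfloor$ is $\lfloor a-a'\rfloor$ or $\lfloor a-a'\rfloor+1$, and its mean is $a-a'$. Hence
\[
\E Y(\bx,\bm\gamma)_v=\Psi(\by-\by_v),\qquad\Psi(\bm z):=\E\,\bar\psi(\bw\cdot\bm z),
\]
where $\bar\psi$ is the piecewise linear interpolant of $\psi$. Since $\bar\psi$ is Lipschitz and $\bar\psi(0)=1$, we have $|\Psi(\bm z)-1|\le C\|\bm z\|_2$.

The function $\bar\psi$ is a multiple of the central difference of order $2d$ of the hat function. It therefore has compact support and is orthogonal to polynomials of degree less than $2d$. The density of $\bw\cdot\bm z$ is $\|\bm z\|_2^{-1}\varphi(\cdot/\|\bm z\|_2)$ for a fixed $\varphi\in C_c^\infty(\R)$. Subtracting the Taylor polynomial of $\varphi$ at $0$ gives $|\Psi(\bm z)|\le C\|\bm z\|_2^{-2d-1}$. In the situation of \eqref{eq:sep}, it follows that
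\[
\|\E Y(\bx,\bm\gamma)-\bm e_v\|_2\le C/A\le\varepsilon/2 .
\]

\mystep{2}{Average independent copies.}
Coordinate $v$ of $Y$ vanishes unless $|\bw\cdot(\by-\by_v)|<d+1$. Some $|w_i|$ is at least $d^{-1/2}$. Once the other coordinates of $v$ are fixed, only $C$ values of $v_i$ remain possible. Thus $\|Y\|_2^2\le CK^{d-1}$.

Moreover, $Y$ depends on $\bx$ only through $\lfloor\bw\cdot\by+\tau\rfloor$. So its coordinates are linear combinations of the indicators of at most $CAK$ parallel half-spaces, one of which contains the cube. These half-spaces do not depend on $\bm\gamma$.

Let $\Theta_{\bm\gamma}$ be the average of $m=\lceil C_5\varepsilon^{-2}K^{d-1}\log(2K/\varepsilon)\rceil$ independent copies of $Y(\cdot,\bm\gamma)$. By Lemma \ref{lem:sample} with $\delta_j=CK^{(d-1)/2}/m$, some realization is within $\varepsilon/2$ of the mean if $C_5$ is large. It uses at most $CAKm$ half-spaces, and $m\binom{2d}d$ is a common denominator.
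\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:signs}]
Apply Lemma \ref{lem:onehot} with $\varepsilon=c_2/\ell$ and $K=K_\nu$, obtaining maps $\Theta^{(\nu)}_{\bm\gamma}$ for $\nu=1,2$. If $K_\nu=1$, use the constant map $1$ instead. For a color $(\bm\gamma_1,\bm\gamma_2)$, put
\[
\Theta(\bx)=\Theta^{(1)}_{\bm\gamma_1}(\bx)\otimes\Theta^{(2)}_{\bm\gamma_2}(\{K_1\bx\}).
\]
Its coordinates are indexed by the dyadic cubes of side $1/(K_1K_2)$. If $\bx$ has this color and lies in the cube $Q$, then $\|\Theta(\bx)-\bm e_Q\|_2\le2\varepsilon+\varepsilon^2\le3\varepsilon$.

The error vector $\Theta(\bx)-\bm e_Q$ is determined by $Q$ and two membership patterns. So there are at most $(n/\varepsilon)^C$ error vectors. Call a sign vector \emph{good} if its inner product with each of them is at most $\frac14$ in absolute value. By Hoeffding's inequality, the fraction of sign vectors that are not good is at most
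\[
2(n/\varepsilon)^C\exp\big(-1/(288\varepsilon^2)\big).
\]
This is less than $\frac12$ if $c_2$ is small.

Regard $\xi$ as a sign vector. The good set and its image under entrywise multiplication by $\xi$ must intersect. Hence $\xi=\xi'\xi''$ with both factors good. Set
\[
G'=\langle\xi',\Theta\rangle,\qquad G''=\langle\xi'',\Theta\rangle .
\]
These functions lie in the required span and satisfy (ii). They are bounded by $(K_1K_2)^d$, so (i) holds with $\Delta$ equal to the product of the two denominators.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ridge}}

We decompose $g$ into ridge functions, as in \cite{Pet}, using the pseudo-polar grid of \cite{Averbuch}. We then round the ridge functions at random. Put $P=K_1\cdots K_d$ and $K_*=\max_iK_i$.

\mystep{1}{Pass to a trigonometric polynomial.}
Extend $g$ to be even and $2$-periodic in each variable. This preserves \eqref{eq:aniso}. Convolve it with the product of the Fej\'er kernels of orders $K_i$, obtaining
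\[
T(\by)=\sum_{|k_i|<K_i}c_{\bk}\,e^{\mathrm i\pi\bk\cdot\by},\qquad|c_{\bk}|\le|\hat g(\bk)| .
\]
The Fej\'er kernel of order $K$ has first absolute moment $\cO(K^{-1}\log(2K))$, so $\|g-T\|_\infty\lesssim\ell$.

Shifting $y_i$ by $1/K_i$ changes $g$ by at most $2$. Parseval's identity and the bound $|e^{\mathrm i\pi t}-1|\ge2|t|$ for $|t|\le1$ therefore give
\begin{equation}\label{eq:energy}
\sum_{\bk}k_i^2|c_{\bk}|^2\le K_i^2\le K_*^2\qquad\text{for each }i .
\end{equation}
In particular, $\sum_{\bk\ne\bm0}|c_{\bk}|\lesssim P^{1/2}K_*\le P^2$.

\mystep{2}{Move the frequencies onto few lines.}
Sort the nonzero $\bk$ into $\cO(\ell)$ classes $(j,R)$. Here $j$ is the first index with $|k_j|=\|\bk\|_\infty$, and $R$ is the power of two with $R/2<|k_j|\le R$. Thus $R<2K_j$. It suffices to approximate the real part of the sum over one class.

Fix a smooth $\zeta$ that equals $1$ on $[0,1]$, is supported in $(-\frac12,\frac32)$, and satisfies $|\hat\zeta(t)|\le Ce^{-\sqrt{|t|}}$. A cutoff function of Gevrey order less than $2$ will do. Put $\lambda=k_j/R$, so that $\frac12<|\lambda|\le1$.

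For $i\ne j$, expand $\zeta(t)e^{\mathrm i\pi k_it}$ in a Fourier series on an interval of length $2/|\lambda|\ge2$ containing its support. The coefficient of $e^{\mathrm i\pi\lambda m_it}$ is $\cO(e^{-\sqrt{|\lambda m_i-k_i|}})$. Keep the terms with $|\lambda m_i-k_i|\le C\ell^2$, and multiply over $i\ne j$. On $[0,1]^d$ this gives
\[
e^{\mathrm i\pi\bk\cdot\by}=\sum_{\bmm}a_{\bk,\bmm}\,e^{\mathrm i\pi k_j\bw_{\bmm}\cdot\by}+\cO(P^{-2}),
\qquad\bw_{\bmm}\cdot\by=y_j+\sum_{i\ne j}\frac{m_i}{R}\,y_i,
\]
with $|a_{\bk,\bmm}|\le C$. By Step 1, the remainders contribute $\cO(1)$ in total.

All $\bmm$ that occur satisfy $|m_i|\lessapprox\min\{R,K_i\}$. Hence $\|\bw_{\bmm}\|_2\lessapprox1$. Since $R<2K_j$, the number of directions is
\[
\lessapprox\prod_{i\ne j}\min\{R,K_i\}\le2P/K_* .
\]
These directions do not depend on $g$.

Collecting terms gives $\sum_{\bmm}h_{\bmm}(\bw_{\bmm}\cdot\by)$, where $h_{\bmm}(t)=\operatorname{Re}\sum_{k_j}b_{\bmm,k_j}e^{\mathrm i\pi k_jt}$. Each $c_{\bk}$ enters $\lessapprox1$ of the coefficients $b_{\bmm,k_j}$, and each of those involves $\lessapprox1$ of the $c_{\bk}$. By the Cauchy--Schwarz inequality and \eqref{eq:energy},
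\[
\sum_{\bmm,k_j}k_j^2|b_{\bmm,k_j}|^2\lessapprox K_*^2 .
\]
Let $v_{\bmm}$ be the total variation of $h_{\bmm}$ on the range of $\bw_{\bmm}\cdot\by$, an interval of length $\lessapprox1$. Then $v_{\bmm}\lessapprox\|h_{\bmm}'\|_{L^2([0,2])}$, and so $\sum_{\bmm}v_{\bmm}^2\lessapprox K_*^2$.

\mystep{3}{Round the ridge functions.}
Terms with $v_{\bmm}=0$ are constants. Write every other $h_{\bmm}$ as a difference of two continuous nondecreasing functions, each of variation at most $v_{\bmm}$. Put $\delta_{\bmm}=v_{\bmm}/K_*$, and replace each such function $h$ by
\[
\delta_{\bmm}\lfloor h/\delta_{\bmm}+\tau\rfloor,
\]
with independent $\tau$ uniform in $[0,1)$. This step function has mean $h$ and at most $K_*$ jumps, and any two of its realizations differ by at most $\delta_{\bmm}$.

By Lemma \ref{lem:sample}, some realization has total error $\lessapprox(\sum_{\bmm}\delta_{\bmm}^2)^{1/2}\lessapprox1$. Listing each direction $2K_*$ times gives $\lessapprox P$ vectors in all. \qed

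\section{Choosing the widths in practice}\label{sec:practice}

The comparisons in this section concern worst-case approximation in a fixed dimension. They do not address training.

\subsection{Bottlenecks and the order of the layers}

Table \ref{tab} evaluates \eqref{eq:cap} for several shapes. A bottleneck of width $\kappa$ costs only the weights and neurons that it replaces. The weights before and after it keep their value, because one real number can carry a whole word through it. This contrasts with the formula for threshold networks in \cite{BV}.

\begin{table}[ht]
\centering
\caption{The capacity of some width vectors, where $L\ge4$ and $\kappa\le m\le N$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Width vector & Order of $\cC$\\
\midrule
$[N]^L$ & $N^2L^2\log N$\\
$[N,N,\kappa,N,N,\kappa,\dots]$ with $L$ layers & $N^2L^2\log N$\\
$[N,m,N,m,\dots]$ with $L$ layers & $NmL^2\log N$\\
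$[N,N/2,N/4,\dots,\kappa]$ & $N^2\log^2N$\\
$[\kappa,\dots,N/4,N/2,N]$ & $N^2\log N$\\
$[N,N,[\kappa]^N]$ & $N^3$\\
$[[\kappa]^N,N,N]$ & $N^2\log N$\\
\bottomrule
\end{tabular}
\end{table}

The last two networks have the same depth, maximum width, and number of neurons, and asymptotically the same number of parameters. Their rates on $C^\alpha$ are nevertheless $N^{-3\alpha/d}$ and $N^{-2\alpha/d}$, up to logarithms. So these four quantities together do not determine the rate. In view of \eqref{eq:rule}, the next proposition shows that the traditional tapering shape is always a nearly optimal arrangement of a given set of layers.

\begin{proposition}
If $\bN^*$ is the nonincreasing rearrangement of $\bN$, then $\cC_0(\bN)\le3\,\cC_0(\bN^*)$.
\end{proposition}

\begin{proof}
We have $\cC_0(\bN)=\sum_{k=1}^L\big(N_1+\sum_{i=2}^kN_{i-1}N_i\big)$ and $N_1\le N_1^*$. Fix $k\ge2$ and a widest layer among the first $k$. At most two products involve this layer, and each is at most $N_1^*N_2^*$. By $ab\le(a^2+b^2)/2$, the other products add up to at most $\sum_{i=2}^k(N_i^*)^2\le\sum_{i=2}^kN_{i-1}^*N_i^*$.
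\end{proof}

\subsection{Parallel computing}

Section 4.3 of \cite{SYZ} seeks the fastest rectangular network of a given accuracy on $P$ cores. Up to a logarithmic factor, its cost model assigns to a general network the time $T=\sum_i\lceil W_i/P\rceil$. Then $L\le T$ and $W\le PT$, so $\cC_0\le PT^2$ for every shape. A rectangle of width about $\max\{\kappa,\sqrt P\}$ and depth at least $2$ attains this order. By \eqref{eq:rule}, the restriction to rectangles in that problem loses at most a logarithmic factor, although Table \ref{tab} shows that it can lose much more when the neurons are counted.

\section{Conclusion and future work}\label{sec:conclusion}

We have determined, up to logarithms, the approximation rate on $C^\alpha([0,1]^d)$, $\alpha\le1$, of every fully connected ReLU architecture whose widths exceed a constant. With logarithmically many extra neurons, the rate is $\cO(\cC^{-s/d})$ for every $s>0$, and this is the exact order under the assumption of Corollary \ref{cor:tight}.

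Two logarithmic questions remain open. We do not know the exact power of $\log\cC$ when no layers are added and most weights lie at one end of the network. We also have not closed the gap between $\cC$ and $\cC^+$, which appears when the widths are unbounded but subpolynomial in the depth. That gap is open even for equal widths \cite{Nagler}. It would also be interesting to find the analogue of \eqref{eq:cap} for sparse and convolutional architectures.

\end{document}
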